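# The Critical Window of the Decaying Rate in Fourier-domain Variational Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-frequency bias of wide neural networks can be modelled by the interpolant that minimizes $\int\langle\xi\rangle^\alpha|\hat h|^2$. Luo, Ma, Wang, Xu and Zhang proved that a minimizer exists for $\alpha>d$ and does not exist for $\alpha<d$. We determine how close to the critical exponent one can go and still learn from $n$ random samples. We do so for every energy $\int\langle\xi\rangle^\alpha|\hat h|^p$ with $1<p<\infty$. The transition takes place in a window of width $n^{-p/(2p-2)}$ above $d(p-1)$. Below the window the minimizer exists but tends to zero. Inside the window it converges to the solution of an explicit penalized regression problem, in which the square loss appears for every $p$. Above the window it is consistent for every bounded regression function, although it interpolates noisy labels, provided that $\alpha$ still tends to the critical value.

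## 1 Introduction

Neural networks trained by gradient descent usually fit low frequencies first (Xu et al., 2020; Rahaman et al., 2019). For wide two-layer networks this bias takes a variational form. Luo et al. (2021) therefore studied the interpolant that minimizes $\int\langle\xi\rangle^\alpha|\hat h|^2$, where a smaller $\alpha$ makes high frequencies cheaper. Their main theorem says that a minimizer exists if $\alpha>d$, while for $\alpha<d$ minimizing sequences collapse to spikes at the data. They left non-quadratic energies open.

That theorem keeps the data fixed and concerns existence only. How close to the critical exponent can one go and still learn something from $n$ samples?

We answer this for the energy $\int\langle\xi\rangle^\alpha|\hat h|^p$, for all $d\ge1$ and $1<p<\infty$. Write $\alpha=(p-1)(d+\epsilon_n)$ and $q=p/(p-1)$. The minimizer behaves as follows as $n\to\infty$.

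| Distance from criticality | Limit of the minimizer |
|---|---|
| $\epsilon_n\ll n^{-q/2}$ | zero |
| $\epsilon_n\sim\tau n^{-q/2}$ | the minimizer of the explicit functional (3) |
| $n^{-q/2}\ll\epsilon_n\ll1$ | the regression function |
| $\epsilon_n\to$ a small positive constant | no deterministic limit, if the labels are noisy |

Thus existence does not prevent triviality. The true limit on the decaying rate depends on the sample size, and we identify both its order and the whole transition profile. To our knowledge the location and profile of this transition are new even for $p=2$. For $p\ne2$ the minimizer is nonlinear in the labels and there is no kernel formula.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 formulates the problem, Section 5 states the results, Section 6 gives examples and Section 7 concludes. The proofs are in the appendices.

## 2 Related Works

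At a fixed supercritical exponent, Sobolev interpolation of noisy data is inconsistent (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023). Karhadkar et al. (2026) extend this to $W^{k,p}$ with $d<kp<3d/2$. Under a Gaussian ansatz for the eigenfunctions, Mallinar et al. (2022) predict for $p=2$ an excess risk that vanishes as $\alpha\downarrow d$. Barzilai and Shamir (2024) prove upper bounds without that ansatz, but for a fixed power law these bounds grow with $n$. The closest positive result is that of Haas et al. (2023), who obtain consistent kernel interpolation by adding a purpose-built spike to a smooth kernel.

The idea that high-frequency features act as a ridge penalty is known as self-induced regularization (Bartlett et al., 2021). Non-Euclidean norms have been studied in high-dimensional linear regression (Koehler et al., 2021; Donhauser et al., 2022; Kur et al., 2024; Adamczak et al., 2026; Barzilai and Shamir, 2026) and for random features (Celentano et al., 2021). We know of no result in this line that gives our theorems, where all features are functions of one input of fixed dimension. Our limit functional is also analogous to the "strange term" of perforated domains (Cioranescu and Murat, 1982), studied near the critical exponent by Braides and Sigalotti (2008).

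Several proof ideas are borrowed. Bumps adapted to nearest-neighbour distances appear in Rakhlin and Zhai (2019). Combining a sharp norm bound with uniform convergence follows Koehler et al. (2021), and uniform convexity is used by Kur et al. (2024). Our optimal interpolant is in the spirit of Riesz products, and it uses the classical Hermite limit of symmetric statistics (Dynkin and Mandelbaum, 1983).

## 3 Notations

Fix $d\ge1$ and $1<p<\infty$. Let $\omega_d$ be the area of the unit sphere of $\mathbb R^d$, and put
$$q=\frac p{p-1},\qquad m=\max(p,2),\qquad \epsilon_*=\frac d{m-1},\qquad \gamma=\Gamma(1+q/2)^{1/q}.$$
If $W$ is a standard complex Gaussian with $\mathbb E|W|^2=1$, then $\gamma^q=\mathbb E|W|^q$.

We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, $e_\xi(x)=e^{2\pi i\xi\cdot x}$ and $h(x)=\int\hat h(\xi)e_\xi(x)\,d\xi$. Predictors $h$ are real. The parts of $h$ with frequencies $|\xi|\le R$ and $|\xi|>R$ are $h^{\le R}$ and $h^{>R}$.

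The pairs $(x,y),(x_1,y_1),\dots,(x_n,y_n)$ are i.i.d. **We assume only that $x$ has a bounded, compactly supported density $\rho$ and that $|y|\le B$.** We write $P$ for the expectation over $(x,y)$ and $P_n$ for the sample average. Set
$$f^*(x)=\mathbb E[y\mid x],\qquad \mathcal R(h)=P(y-h(x))^2,\qquad \sigma^2=\mathcal R(f^*).$$

We say that $h_n\to g$ *in measure* if $h_n(x)-g(x)\to0$ in probability at the independent test point $x$. We call $h_n$ *trivial* if this holds with $g=0$, and *consistent* if it holds with $g=f^*$. Consistency is equivalent to convergence of the expected risk to $\sigma^2$ after predictions are clipped to $[-B-1,B+1]$.

## 4 Fourier-domain Variational Problem with a General Power

### 4.1 Motivation: The Cost of Spikes

This subsection is heuristic. Near criticality, residuals $r_j$ can be fitted by spikes spread over a huge range of frequencies. By duality, the cost of the spikes is governed by the $L^q$ norm of $\sum_jr_je_\xi(x_j)$ under the measure $\langle\xi\rangle^{-d-\epsilon}d\xi$. This measure has mass about $\omega_d/\epsilon$, and at high frequency the sum is nearly Gaussian. The spikes should therefore have norm
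$$\gamma^{-1}\big(n^{q/2}\epsilon/\omega_d\big)^{1/q}\,(P_nr^2)^{1/2}.$$
This competes with the norm of a fixed smooth function exactly when $\epsilon\asymp n^{-q/2}$.

### 4.2 Variational Formulation

Define
$$\|h\|_\alpha=\Big(\int\langle\xi\rangle^\alpha|\hat h(\xi)|^p\,d\xi\Big)^{1/p},\qquad \alpha_c=d(p-1).\tag{1}$$

**Problem 1.** Minimize $\|h\|_\alpha$ over all $h$ with $\hat h\in L^1(\mathbb R^d)$ and $h(x_j)=y_j$ for $j=1,\dots,n$.

For $p=2$ and $\alpha\ge0$ this is the problem of Luo et al. (2021).

## 5 The Critical Window

We first record the dichotomy for fixed data, including the endpoint. It is an elementary property of the weighted spaces in Hörmander (1983, §10.1), and we claim no novelty for it.

**Proposition 1 (critical exponent).** *Let the $x_j$ be distinct. If $\alpha>\alpha_c$, Problem 1 has a unique solution. If $\alpha\le\alpha_c$ and some $y_j\neq0$, it has none.*

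From now on $\epsilon_n>0$,
$$\alpha_n=(p-1)(d+\epsilon_n),\qquad \tau_n=n^{q/2}\epsilon_n,\tag{2}$$
and $h_n$ solves Problem 1 with exponent $\alpha_n$.

### 5.1 Below and Inside the Window: $\tau_n\to\tau<\infty$

On the space $\mathcal X=\{h:\|h\|_{\alpha_c}<\infty\}$ define
$$J_\tau(h)=\|h\|_{\alpha_c}^p+\lambda_\tau\,\mathcal R(h)^{p/2},\qquad \lambda_\tau=\Big(\frac{\tau}{\omega_d\,\Gamma(1+q/2)}\Big)^{p-1}.\tag{3}$$
By Lemma 1 below, $J_\tau$ is well defined and has a unique minimizer $h^\tau$. Clearly $h^0=0$.

**Theorem 1 (scaling limit).** *Suppose that $\tau_n\to\tau\in[0,\infty)$. Then, for every ball $D\subset\mathbb R^d$,*
$$\|h_n-h^\tau\|_{L^2(D)}\to0\qquad\text{and}\qquad\|h_n\|_{\alpha_n}^p\to\min J_\tau$$
*in probability. If $\tau>0$ and $f^*\ne0$ in $L^2(\rho)$, then $h^\tau$ differs in $L^2(\rho)$ from both $0$ and $f^*$.*

**Remark 1.** Problem 1 contains no loss function. The square loss in (3) comes from the central limit theorem, which is why it appears for every $p$.

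### 5.2 Above the Window: $\tau_n\to\infty$ and $\epsilon_n\to0$

**Theorem 2 (consistency).** *Suppose that $\tau_n\to\infty$ and $\epsilon_n\to0$. Then $h_n$ is consistent, and*
$$\|h_n\|_{\alpha_n}=(\sigma+o_P(1))\Big(\frac{\tau_n\,n^{\epsilon_n/d}}{\omega_d\,\Gamma(1+q/2)}\Big)^{1/q}.$$
*If moreover $\epsilon_n(\log n)^{3q}\to0$, then $\mathcal R(h_n)\to\sigma^2$ in probability, without clipping.*

### 5.3 Fixed Supercritical Exponent

**Theorem 3 (inconsistency).** *Suppose that $\epsilon_n\to\epsilon_\infty\in(0,\epsilon_*)$. If $h_n\to g$ in measure for a deterministic measurable $g:\mathbb R^d\to\mathbb R$, then $y=g(x)$ almost surely.*

**Remark 2.** For $p=2$, Theorem 3 is a variant of the inconsistency results cited in Section 2. Its role here is to complete the following equivalences.

**Corollary 1 (necessary and sufficient conditions).** *Let $f^*\ne0$ in $L^2(\rho)$, $\sigma>0$ and $\limsup\epsilon_n<\epsilon_*$. Then:*

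1. *$h_n$ is trivial if and only if $n^{q/2}\epsilon_n\to0$.*
2. *$h_n$ is consistent if and only if $n^{q/2}\epsilon_n\to\infty$ and $\epsilon_n\to0$.*

Indeed, every subsequence has a further subsequence along which $\epsilon_n$ converges and $\tau_n$ converges in $[0,\infty]$. One of Theorems 1–3 applies along it.

## 6 Examples

### 6.1 Special Case: The Quadratic Energy

Let $p=2$. For $\alpha=d+n^{-2}$ the minimizer exists for every $n$, yet it is trivial. For $\alpha=d+\tau/n$ it converges to the weak solution in $H^{d/2}$ of
$$\Big(1-\frac{\Delta}{4\pi^2}\Big)^{d/2}h+\frac{\tau}{\omega_d}\,\rho\,(h-f^*)=0,$$
the Euler–Lagrange equation of (3). For $\alpha=d+n^{-1/2}$ its risk tends to $\sigma^2$. For the ReLU value $\alpha=d+1$ with $d\ge2$, it is inconsistent whenever $\sigma>0$.

### 6.2 General Case: Dependence on the Power

Take $\epsilon_n=1/n$, so that $\tau_n=n^{q/2-1}$. The minimizer is consistent for $p<2$, converges to a ridge regression function for $p=2$, and is trivial for $p>2$.

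## 7 Conclusion

With $n$ random samples, the limit on the decaying rate lies at distance of order $n^{-p/(2p-2)}$ from the critical exponent. Across this window, interpolation turns into penalized least squares with an explicit penalty. We have not treated $p\in\{1,\infty\}$, exponents with $\epsilon\ge\epsilon_*$, or rates of convergence. We also do not know whether the logarithmic condition for the unclipped risk in Theorem 2 can be removed.

## Appendix A. Lemmas

Write $\epsilon=\epsilon_n$, $\|h\|=\|h\|_{\alpha_n}$ and $d\mu=\langle\xi\rangle^{-d-\epsilon}d\xi$. After discarding finitely many $n$, all three theorems have $\sup\epsilon_n<\epsilon_*\le d$, and we assume this. Constants $C,c>0$ never depend on $n$. Hölder's inequality gives
$$\Big|\int\hat h\,F\,d\xi\Big|\le\|h\|\,\|F\|_{L^q(\mu)}.\tag{4}$$

### A.1 Standard Tools

For $a\ge2$, Burkholder's (1973) inequality gives $\|\sum_iD_i\|_a^2\le C_a\sum_i\|D_i\|_a^2$ for martingale differences $D_i$. The first two tools follow from it.

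**(T1)** Let $\chi_j$ be independent, centred, complex and bounded by $M$. Let $T=\sum_Jc_J\chi_{j_1}\cdots\chi_{j_k}$ be a sum over tuples of distinct indices, where any factor may be conjugated. Then $\|T\|_a\le C_{a,k}M^k(\sum|c_J|^2)^{1/2}$ for all $a<\infty$. To see this, group the terms by their largest index and induct on $k$.

**(T2)** Let $T$ be a symmetric function of $n$ i.i.d. variables, and let $T'$ not depend on the first one. Then $\|T-\mathbb ET\|_a\le C_a\sqrt n\,\|T-T'\|_a$ for $a\ge2$. Indeed, each Doob increment has norm at most $2\|T-T'\|_a$.

For a function class $\mathcal G$ and independent random signs $\varsigma_j$, put
$$\mathfrak R(\mathcal G)=\sup_{x_1,\dots,x_n\in\operatorname{supp}\rho}\ \mathbb E_\varsigma\sup_{g\in\mathcal G}\Big|\frac1n\sum_j\varsigma_jg(x_j)\Big|.$$

**(T3)** (Symmetrization and contraction; Ledoux and Talagrand, 1991.) If $\psi$ is 1-Lipschitz and $\psi(0)=0$, then $\mathbb E\sup_{g\in\mathcal G}|(P_n-P)\psi(g)|\le4\mathfrak R(\mathcal G)$.

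**(T4)** (Srebro et al., 2010, Theorem 1, for the square loss.) If $g^2\le b$ for all $g\in\mathcal G$, then with probability at least $1-1/n$ every $g\in\mathcal G$ satisfies
$$Pg^2\le2P_ng^2+C\big(\mathfrak R(\mathcal G)^2\log^3n+b\,n^{-1}\log n\big).$$

Finally, let $\mathcal Lh(x)=\int\hat h(\xi)M(x,\xi)\,d\xi$ with $|M(x,\xi)|\le M_0(\xi)$. By (4) and (T1),
$$\mathfrak R(\{\mathcal Lh:\|h\|\le1\})\le Cn^{-1/2}\|M_0\|_{L^q(\mu)}.\tag{5}$$

### A.2 The Limit Problem

**Lemma 1.** *For every ball $D$ and every $R\ge1$ we have $\|h^{>R}\|_{L^2(D)}\le C_DR^{-c}\|h\|_{\alpha_c}$. The space $\mathcal X$ embeds compactly in $L^2(D)$. The functional $J_\tau$ has a unique minimizer, and every minimizing sequence converges to it in $L^2(D)$.*

*Proof.* For $p\le2$, Hausdorff–Young gives $\|h^{>R}\|_{L^q}\le R^{-d/q}\|h\|_{\alpha_c}$, and $q\ge2$. For $p>2$, Plancherel and Hölder give $\|h^{>R}\|_{L^2}\le CR^{-d/2}\|h\|_{\alpha_c}$. On bounded subsets of $\mathcal X$, the functions $h^{\le R}$ are uniformly bounded and uniformly Lipschitz. This proves compactness.

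The functional $J_\tau$ is continuous, coercive and strictly convex on the reflexive space $\mathcal X$. Minimizing sequences therefore converge weakly to its unique minimizer, and hence strongly in $L^2(D)$. ∎

### A.3 A Mixture of Scales

Fix a smooth radial $K$ supported in the unit ball, with $K(0)=1$ and $\kappa=\hat K\ge0$. A normalized self-convolution of a bump will do. Then $|K|\le1$, and $\kappa_t=t^{-d}\kappa(\cdot/t)$ is a probability density with inverse transform $K(t\,\cdot)$.

If $\epsilon_n\to0$, let $A=\exp(\epsilon^{-1/2})$, so that $A\to\infty$ and $A^\epsilon\to1$. In the proof of Theorem 3, $A$ is instead a large constant. Put
$$L=An^{1/d},\qquad Z=\frac{\omega_d}{\epsilon L^\epsilon},\qquad \Lambda=\frac{\sqrt n}{Z^{1/q}}=\Big(\frac{\tau_nL^\epsilon}{\omega_d}\Big)^{1/q}.$$
Define the probability measures
$$\Theta(dt)=\epsilon L^\epsilon t^{-1-\epsilon}\mathbf 1_{t>L}\,dt,\qquad \nu(dt,d\xi)=\kappa_t(\xi)\,d\xi\,\Theta(dt).$$
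The $\xi$-marginal of $\nu$ has a density $\bar\nu\le CL^{-d}$. The substitution $s=|\xi|/t$ gives
$$\bar\nu(\xi)=\frac{\beta(\xi)}Z\langle\xi\rangle^{-d-\epsilon},\qquad \beta(\xi)=\Big(\frac{\langle\xi\rangle}{|\xi|}\Big)^{d+\epsilon}\int_{|\zeta|<|\xi|/L}\kappa(\zeta)|\zeta|^\epsilon\,d\zeta.$$
Hence $\beta(\xi)\le C\min(1,\langle\xi\rangle/L)^d$.

Suppose that $\epsilon\to0$. Treating $|\xi|\le\sqrt L$ and $|\xi|>\sqrt L$ separately gives $\sup\beta\le1+o(1)$. Also $\beta\ge1-o(1)$ on $|\xi|>AL$, so
$$\int_{|\xi|>AL}|F(\xi)|^q\,d\mu\le(1+o(1))\,Z\int|F(\xi)|^q\,d\nu.\tag{6}$$

For a function $u(t,\xi)$ define
$$Vu(x)=\sqrt n\,\operatorname{Re}\int u(t,\xi)\,e_\xi(x)\,d\nu.$$

**Lemma 2.** *For $0<R\le\infty$,*
$$\|(Vu)^{\le R}\|\le\Lambda\sup_{|\xi|\le R}\beta(\xi)^{1/q}\,\|u\|_{L^p(\nu)},\qquad \|Vu\|_{L^2(\mathbb R^d)}\le CA^{-d/2}\|u\|_{L^2(\nu)}.$$

*Proof.* Taking the real part increases neither norm. Before it is taken, the Fourier transform is $\phi=\sqrt n\int u\,\kappa_t\,d\Theta$. Jensen's inequality gives $|\phi|^a\le n^{a/2}\bar\nu^{a-1}\int|u|^a\kappa_t\,d\Theta$. For $a=p$ use $\langle\xi\rangle^{\alpha_n}\bar\nu^{p-1}=(\beta/Z)^{p-1}$. For $a=2$ use $n\bar\nu\le CA^{-d}$. ∎

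Several arguments use the condition
$$\epsilon_n(\log n)^2\to0.\tag{S}$$
Under (S), $L$ grows faster than any power of $n$, $L^\epsilon\to1$, and
$$\mu(|\xi|\le AL)\le C\log(AL)\le C\sqrt\epsilon\,Z.\tag{7}$$

Still under (S), let $\Omega_n$ be the event that $|\sum_jl_jx_j|\ge1/L$ for every nonzero $l\in\mathbb Z^n$ with $\sum|l_j|\le N_n$. Each such sum has a density bounded by $\|\rho\|_\infty$. Hence $\mathbb P(\Omega_n^c)\le C(2n+1)^{N_n}L^{-d}$, and we choose $N_n\to\infty$ so slowly that this tends to $0$.

On $\Omega_n$ we have $K(t\sum l_jx_j)=0$ for all such $l$ and all $t>L$. This gives the following fact.

**(M)** On $\Omega_n$, the mixed moments of order at most $N_n$ of the variables $e_\xi(x_j)$ and their conjugates under $\nu$ equal those of independent uniform variables on the unit circle.

### A.4 A Linear Interpolant

Let $\Delta_j=\min_{i\ne j}|x_i-x_j|$, and set
$$\theta_j=\Theta(t>1/\Delta_j)=\min(1,L\Delta_j)^\epsilon,\qquad w_j(t)=\theta_j^{-1}\mathbf 1_{t\Delta_j>1}\quad(t>L).$$
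Then $w_j\equiv1$ if $\Delta_j\ge1/L$, and
$$\int w_j(t)K(t(x_i-x_j))\,d\Theta=\mathbf 1_{i=j},\qquad\int w_j^m\,d\Theta=\theta_j^{1-m}.\tag{8}$$
A union bound gives $\mathbb P(L\Delta_1<s\mid x_1)\le CA^{-d}s^d$. Since $(m-1)\sup\epsilon_n<d$, it follows that
$$\mathbb E\big[\theta_1^{1-m}\mathbf 1_{\Delta_1<1/L}\mid x_1\big]\le CA^{-d}.\tag{9}$$

For a real function $r(x,y)$ we write $r_j=r(x_j,y_j)$.

**Lemma 3.** *There are constants $A_0$ and $C$ with the following property. For $A\ge A_0$ and every bounded $r$, there is a random $u$ with $Vu(x_j)=r_j$ for all $j$ and*
$$\big(\mathbb E\|u\|_{L^m(\nu)}^m\big)^{1/m}\le C\big((P|r|^m)^{1/m}+A^{-d/m}\|r\|_\infty\big).$$

*Proof.* 1. For bounded $g(x,y)$ define the deterministic function
$$\mathcal Kg(x')=n\int\mathbb E\big[g(x_1,y_1)\,w_1(t)\,K(t(x'-x_1))\big]\,d\Theta,\qquad x'\in\mathbb R^d.$$
By (9), $\mathbb E[w_1(t)\mid x_1,y_1]\le C$. Hence $\|\mathcal Kg\|_\infty\le CnL^{-d}\|g\|_\infty=CA^{-d}\|g\|_\infty$. For large $A$, a Neumann series gives $\tilde r$ with $\tilde r-\mathcal K\tilde r=r$ and $\|\tilde r-r\|_\infty\le CA^{-d}\|r\|_\infty$.

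2. Put
$$T(t,\xi)=\sum_j\tilde r_j\,w_j(t)\,e_{-\xi}(x_j),\qquad u=\frac{T-\mathbb ET}{\sqrt n}.$$
By (8), $Vu(x_i)=\tilde r_i-\mathcal K\tilde r(x_i)=r_i$.

3. Let $T'$ be the same sum with the first sample point removed and the distances $\Delta_j$ recomputed. For $j\ne1$, the weight $w_j$ changes only if $x_1$ is a nearest neighbour of $x_j$ and $\Delta_j<1/L$. Two such points subtend an angle of at least $\pi/3$ at $x_1$, so there are at most $C$ of them.

For each of them, both the old and the new distance are at least $\Delta_1$, and $\Delta_1<1/L$. Hence (8) gives
$$\|T-T'\|_{L^m(\nu)}^m\le C|\tilde r_1|^m+C\|\tilde r\|_\infty^m\,\theta_1^{1-m}\mathbf 1_{\Delta_1<1/L}.$$
Apply (T2) for each $(t,\xi)$, integrate against $\nu$, and use (9). ∎

### A.5 An Asymptotically Optimal Interpolant

In this subsection $\epsilon_n\to0$, and $r$ is a fixed bounded function with $s^2=Pr^2$. Put
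$$G_r(\xi)=n^{-1/2}\sum_jr_je_{-\xi}(x_j),\qquad G_r^\circ=G_r-\mathbb EG_r.$$
By (T1), $\sup_\xi\mathbb E|G_r^\circ(\xi)|^a\le C_a$ for all $a<\infty$.

**Lemma 4.** *Let $F_n(t,\xi)$ be functions of the sample that are bounded in $L^a(\mathbb P\otimes\nu)$ for every $a<\infty$. Suppose that $F_n-H(G_r)\to0$ in $\mathbb P\otimes\nu$-probability, where $H$ is continuous. Then, for each $a\ge1$,*
$$\int|F_n|^a\,d\nu\to\mathbb E|H(sW)|^a\quad\text{in probability}.$$
*In particular $\|G_r^\circ\|_{L^q(\nu)}\to\gamma s$ in probability.*

*Proof.* Draw $(t,\xi)$ and $(t',\xi')$ from $\nu$, independently of each other and of the sample. The vectors $\xi$, $\xi'$ and $\xi\pm\xi'$ have densities at most $CL^{-d}$, so they tend to infinity in probability. Condition on them. The Riemann–Lebesgue lemma identifies the limiting covariances, and Lindeberg's theorem gives
$$(G_r^\circ(\xi),G_r^\circ(\xi'))\Rightarrow(sW,sW'),$$
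where $W'$ is an independent copy of $W$.

Next, $\mathbb EG_r/\sqrt n$ is the Fourier transform of a fixed $L^2$ function. Hence $\int|\mathbb EG_r|^2d\nu\le CnL^{-d}\to0$, and the same limit holds for $G_r$. By uniform integrability, the first two moments of $\int|F_n|^ad\nu$ converge to $\mathbb E|H(sW)|^a$ and to its square. ∎

**Lemma 5.** *Assume (S), or assume $\mathbb E[r\mid x]=0$. For each $\delta>0$ there is a random $u$ with $\|u\|_{L^2(\nu)}=O_P(1)$ such that, with probability tending to one,*
$$Vu(x_j)=r_j\ \text{ for all }j,\qquad\|u\|_{L^p(\nu)}\le s/\gamma+\delta.$$

*Proof.* The case $s=0$ is trivial, so by scaling assume $s=1$.

1. *Corrections that vanish at the data.* For a tuple $J=(j_0,\dots,j_{2k})$ of distinct indices put
$$r_J=\prod_{i=0}^{2k}r_{j_i},\qquad x_J=x_{j_0}+\dots+x_{j_k}-x_{j_{k+1}}-\dots-x_{j_{2k}}.$$
Define
$$U_k(\xi)=n^{-k-1/2}\sum_Jr_J\,e_{-\xi}(x_J).$$
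For $k\ge1$, call $J$ *bad* if $|x_J-x_i|<1/L$ for some $i\le n$. Each difference $x_J-x_i$ contains a sample point with coefficient $\pm1$. Hence $\mathbb P(J\text{ is bad})\le CnL^{-d}=CA^{-d}$.

For $k\ge1$ let $\tilde U_k$ be $U_k$ with the bad tuples deleted. Let $\tilde U_0=n^{-1/2}\sum_jr_jw_j(t)e_{-\xi}(x_j)$. By (8) and the support of $K$,
$$V\tilde U_0(x_i)=r_i,\qquad V\tilde U_k(x_i)=0\quad(k\ge1).\tag{10}$$

2. *Moment bounds.* Suppose that (S) holds. On $\Omega_n$ we have $\tilde U_k=U_k$ for fixed $k$ and large $n$. By (M), and by (T1) with even exponents, $\mathbf 1_{\Omega_n}U_k$ is bounded in every $L^a(\mathbb P\otimes\nu)$.

Suppose instead that $\mathbb E[r\mid x]=0$. Apply (T1) conditionally on the inputs. It shows that $U_k$ is bounded in every $L^a(\mathbb P\otimes\nu)$. For $k\ge1$ it also gives
$$\mathbb E\int|U_k-\tilde U_k|^m\,d\nu\le C\,\mathbb E\Big(\frac{\#\{\text{bad }J\}}{n^{2k+1}}\Big)^{m/2}\le CA^{-d}.$$
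For $k=0$, Jensen's inequality, (8) and (9) give the bound $C\,\mathbb E\int|w_1-1|^md\Theta\le CA^{-d}$.

In both cases $\|U_k-\tilde U_k\|_{L^m(\nu)}=o_P(1)$.

3. *The Hermite limit.* Let $\zeta_j=n^{-1/2}r_je_{-\xi}(x_j)$. In $\mathbb P\otimes\nu$-probability we have $\sum|\zeta_j|^2\to1$, $\sum\zeta_j^2\to0$ and $\sum|\zeta_j|^3\to0$. The middle limit uses the Riemann–Lebesgue lemma. Since $G_r$ is tight, expanding the logarithm gives
$$\sup_{|a|,|b|\le1}\Big|\prod_j(1+a\zeta_j+b\bar\zeta_j)-\exp(aG_r+b\overline{G_r}-ab)\Big|\to0$$
in probability, where $a$ and $b$ are complex.

Let $H_k(z)$ be $(k+1)!\,k!$ times the coefficient of $a^{k+1}b^k$ in $\exp(az+b\bar z-ab)$. Cauchy's formula yields $U_k-H_k(G_r)\to0$ in probability.

Each $H_k(z)$ is $z$ times a monic real polynomial of degree $k$ in $|z|^2$. From $\mathbb E[e^{aW+b\bar W-ab}\,\bar W]=a$ we get $\mathbb E[H_k(W)\bar W]=\mathbf 1_{k=0}$. Therefore the finite real combinations $H=H_0+\sum_{k\ge1}c_kH_k$ are exactly the functions $zQ(|z|^2)$, with $Q$ a real polynomial, that satisfy $\mathbb E[H(W)\bar W]=1$.

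4. *Optimization.* The function $H_*(z)=\gamma^{-q}|z|^{q-2}z$ satisfies $\mathbb E[H_*(W)\bar W]=1$ and $\|H_*(W)\|_p=1/\gamma$. Polynomials in $z$ and $\bar z$ are dense in $L^p$ of the Gaussian measure. The contraction
$$F\mapsto\frac1{2\pi}\int_0^{2\pi}e^{-i\varphi}F(e^{i\varphi}z)\,d\varphi$$
fixes $H_*$ and sends polynomials to functions $zQ(|z|^2)$. Taking the real part of $Q$ and normalizing, we find $H$ as in step 3 with $\|H(W)\|_p<1/\gamma+\delta$.

Set $u=\tilde U_0+\sum_{k\ge1}c_k\tilde U_k$. It interpolates by (10). Steps 2 and 3 and Lemma 4 give $\|u\|_{L^a(\nu)}\to\|H(W)\|_a$ in probability for $a=p$ and $a=2$. ∎

## Appendix B. Proof of Proposition 1

If $\alpha>\alpha_c$, Hölder's inequality gives $\|\hat h\|_{L^1}\le C\|h\|_\alpha$. The interpolants of finite norm then form a nonempty closed affine subset of a uniformly convex Banach space. Such a set has a unique element of least norm.

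Now let $\alpha\le\alpha_c$. Choose $T>1/\min_j\Delta_j$ and put
$$b_M(x)=\frac1{\log M}\int_T^{MT}K(tx)\,\frac{dt}t.$$
Then $\int\hat b_M=1$ and $0\le\hat b_M\le C_T\langle\xi\rangle^{-d}/\log M$. Hence $\|b_M\|_\alpha^p\le(C_T/\log M)^{p-1}$, which tends to $0$ as $M\to\infty$. The functions $\sum_jy_jb_M(\cdot-x_j)$ interpolate the data. So the infimum is $0$, and it is not attained if some $y_j\ne0$. ∎

## Appendix C. Proof of Theorem 1

Here (S) holds, and $(\Lambda/\gamma)^p\to\lambda_\tau$.

1. *Upper bound.* Let $h\in\mathcal X$ satisfy $h=h^{\le R}$ for some finite $R$. Apply Lemma 5 to the bounded function $r=y-h(x)$. With probability tending to one, $h+Vu$ interpolates the data. Lemma 2 gives $\|(Vu)^{\le R}\|=o_P(1)$, and $\|h\|\to\|h\|_{\alpha_c}$. Thus, with probability tending to one,
$$\|h_n\|^p\le\|h+(Vu)^{\le R}\|^p+\|Vu\|^p\le\|h\|_{\alpha_c}^p+\lambda_\tau\big(\mathcal R(h)^{1/2}+\gamma\delta\big)^p+o_P(1).$$
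Such $h$ are dense in $\mathcal X$, and $\delta$ is arbitrary. Hence
$$\|h_n\|_{\alpha_c}^p\le\|h_n\|^p\le\min J_\tau+o_P(1).\tag{11}$$
For $\tau=0$, this and Lemma 1 finish the proof. From now on let $\tau>0$.

2. *A dual bound.* Fix $R$ and a bounded function $g$. Let $r=y-g(x)$ and $s^2=\mathcal R(g)$. Since $h_n(x_j)=y_j$,
$$n^{-1/2}\int\hat h_n\,\overline{G_r^\circ}\,d\xi=P_n(ry)-P(rh_n)=P\big(r(y-h_n)\big)+o_P(1).$$
By (4) and (11), the frequencies $|\xi|\le R$ contribute $O_P(n^{-1/2})$ to the left side. By (6), (7) and Lemma 4, $\|G_r^\circ\|_{L^q(\mu)}\le Z^{1/q}(\gamma s+o_P(1))$. Applying (4) to the remaining frequencies gives
$$P\big(r(y-h_n)\big)\le\frac{\gamma s}\Lambda\,\|h_n^{>R}\|+o_P(1).$$
If $\|h_n-g\|_{L^2(\rho)}\le\delta$, the left side is at least $s(s-\delta)$, and $s\ge\mathcal R(h_n)^{1/2}-\delta$. On that event we obtain
$$\frac\gamma\Lambda\,\|h_n^{>R}\|\ge\mathcal R(h_n)^{1/2}-2\delta-o_P(1),$$
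which is trivially true if $s=0$.

By (11), $h_n$ lies in a fixed ball of $\mathcal X$ with probability tending to one. By Lemma 1, this ball has a finite $\delta$-net in $L^2(\rho)$ consisting of bounded functions. Apply the last inequality to each member of the net, and then let $\delta\to0$. This gives
$$\|h_n^{>R}\|^p\ge\lambda_\tau\,\mathcal R(h_n)^{p/2}-o_P(1).\tag{12}$$

3. *Convergence.* On that ball of $\mathcal X$, Lemma 1 gives $|\mathcal R(h^{\le R})^{p/2}-\mathcal R(h)^{p/2}|\le CR^{-c}$. Combining this with (12) and (11),
$$\min J_\tau\le J_\tau(h_n^{\le R})\le\|h_n\|^p+CR^{-c}+o_P(1)\le\min J_\tau+CR^{-c}+o_P(1).$$
Since $R$ is arbitrary, $\|h_n\|^p\to\min J_\tau$ in probability. By Lemma 1, near-minimizers of $J_\tau$ are close to $h^\tau$ in $L^2(D)$. Also $\|h_n^{>R}\|_{L^2(D)}\le CR^{-c}$ with probability tending to one. Letting $n\to\infty$ and then $R\to\infty$ proves that $h_n\to h^\tau$ in $L^2(D)$ in probability.

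4. *The limit is neither $0$ nor $f^*$.* Let $f^*\ne0$, and choose $g\in C_c^\infty$ with $\int gf^*\rho>0$. Since $p>1$, the map $a\mapsto J_\tau(ag)$ has negative derivative at $0$. So $J_\tau(h^\tau)<J_\tau(0)$, which forces $h^\tau\ne0$ in $L^2(\rho)$.

If $h^\tau=f^*$ in $L^2(\rho)$, then for $0\le a\le1$,
$$J_\tau((1-a)h^\tau)=(1-a)^p\|h^\tau\|_{\alpha_c}^p+\lambda_\tau\big(\sigma^2+a^2\|f^*\|_{L^2(\rho)}^2\big)^{p/2}.$$
This has negative right derivative at $a=0$, contradicting minimality. ∎

## Appendix D. Proof of Theorem 2

Here $\Lambda\to\infty$. Let $\eta=y-f^*(x)$.

Partition $\mathbb R^d$ into cubes of side $\ell=An^{-1/d}=A^2/L$. The number of cubes meeting $\operatorname{supp}\rho$ is $N\le C(1+\ell^{-d})=o(n)$. Let $\bar x$ be the centre of the cube containing $x$. Then
$$|e_\xi(x)-e_\xi(\bar x)|\le C\chi(\xi),\qquad\chi(\xi)=\min(1,\ell|\xi|).$$
Bounding $\langle\xi\rangle$ below by $|\xi|$ and integrating in polar coordinates gives
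$$\int\chi^q\,d\mu\le CZ,\qquad\int_{|\xi|\le AL}\chi^q\,d\mu\le Z\Big(\frac{\epsilon A^{2\epsilon}}{q-\epsilon}+A^{2\epsilon}-A^{-\epsilon}\Big)=o(Z).\tag{13}$$

1. *A consistent competitor.* Fix $\delta\in(0,1)$. Choose $g\in C_c^\infty$ with $|g|\le B$ and $\|g-f^*\|_{L^m(\rho)}\le\delta$. Take $u$ from Lemma 5 for $r=\eta$, and take $u'$ from Lemma 3 for $r=f^*-g$. With probability tending to one, $g+Vu+Vu'$ interpolates the data.

We have $\|g\|=O(1)=o(\Lambda)$. By Markov's inequality, $\|u'\|_{L^m(\nu)}\le\sqrt\delta$ with probability at least $1-C\sqrt\delta-o(1)$. By Lemma 2, with such probability the interpolant has norm at most $\Lambda(\sigma/\gamma+3\sqrt\delta)$ and lies within $2\delta$ of $f^*$ in $L^2(\rho)$.

Let $\delta\to0$ slowly with $n$. We obtain functions $\tilde h_n$ that interpolate with probability tending to one and satisfy
$$\|\tilde h_n\|\le\Lambda(\sigma/\gamma+o_P(1)),\qquad\|\tilde h_n-f^*\|_{L^2(\rho)}=o_P(1).\tag{14}$$

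2. *A matching lower bound.* Let $\Pi$ be the $n\times n$ orthogonal projection that averages over sample points in the same cube. Its rank is at most $N$. Write $\boldsymbol\eta=(\eta_j)_j$ and $\mathbf e=(e_{-\xi}(x_j))_j$. Put
$$\mathbf c=(I-\Pi)\boldsymbol\eta,\qquad F(\xi)=n^{-1/2}\,\mathbf c^{\mathsf T}\mathbf e=n^{-1/2}\,\boldsymbol\eta^{\mathsf T}(I-\Pi)\mathbf e.$$
Given the inputs, the $\eta_j$ are independent, centred and bounded. Since $|(I-\Pi)\mathbf e|\le C\sqrt n\,\chi$, (T1) gives $\mathbb E|F|^q\le C\chi^q$.

Let $a=\max(q,2)$. Since $|\Pi\mathbf e|^2\le n$, (T1) also gives $\mathbb E|F-G_\eta|^a\le C\,\mathbb E|\Pi\mathbf e|^2/n$. The entries of $\Pi$ are nonnegative and its rows sum to one, so
$$\int|\Pi\mathbf e|^2\,d\nu=\sum_{i,j}\Pi_{ij}\int K(t(x_i-x_j))\,d\Theta\le N+\#\{j:\Delta_j<1/L\}.$$
The right side has expectation $o(n)$. Since $G_\eta=G_\eta^\circ$, Lemma 4 gives $\|F\|_{L^q(\nu)}=\gamma\sigma+o_P(1)$. By (6) and (13),
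$$\|F\|_{L^q(\mu)}\le Z^{1/q}(\gamma\sigma+o_P(1)).$$

With $\mathbf f=(f^*(x_j))_j$ we have
$$\sum_jc_jy_j=|\boldsymbol\eta|^2-|\Pi\boldsymbol\eta|^2+\boldsymbol\eta^{\mathsf T}(I-\Pi)\mathbf f=n\sigma^2+o_P(n).$$
Indeed, the second term has mean $O(N)$, and the third is centred with variance $O(n)$. The left side equals $\sqrt n\int\hat h_n\bar F\,d\xi$. So (4) gives $\|h_n\|\ge\Lambda(\sigma/\gamma-o_P(1))$, which is trivially true if $\sigma=0$. Together with (14) and $A^\epsilon\to1$, this proves the formula for $\|h_n\|$.

3. *Uniform convexity.* Both $h_n$ and $\tilde h_n$ have norm at most $\Lambda(\sigma/\gamma+o_P(1))$. With probability tending to one their midpoint interpolates, so its norm is at least $\|h_n\|\ge\Lambda(\sigma/\gamma-o_P(1))$. The modulus of convexity of $L^p$ does not depend on the weight. Hence
$$\|h_n-\tilde h_n\|=o_P(\Lambda).$$
If $\sigma=0$, this follows from the triangle inequality instead. Thus, for each $\delta\in(0,1)$, the difference $h_n-\tilde h_n$ lies with probability tending to one in
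$$\mathcal N_\delta=\{h:\|h\|\le\delta\Lambda,\ h(x_1)=\dots=h(x_n)=0\}.$$
By (14), it remains to show that the elements of $\mathcal N_\delta$ are small.

4. *Smallness in measure.* Fix $s\in[0,1]$ and let $\|h\|\le\delta\Lambda$. Modulo $2\pi$,
$$sh(x)=s\big(h(x)-h(\bar x)\big)+b(x),$$
where $b$ is constant on cubes and $|b|\le\pi$. By (5) and (13), the first terms form a class with $\mathfrak R\le C\delta$. By Cauchy–Schwarz, the functions $b$ form a class with $\mathfrak R\le\pi\sqrt{N/n}$. So (T3) with $\psi=1-\cos$ gives
$$\mathbb E\sup_{h\in\mathcal N_\delta}P\big(1-\cos(sh)\big)\le C\delta+C\sqrt{N/n}.$$
Integrate over $s$, using $\int_0^1(1-\cos sa)\,ds\ge c\min(1,a^2)$. This gives
$$\mathbb E\sup_{h\in\mathcal N_\delta}P\min(1,h^2)\le C\delta+o(1).$$
Since $\delta$ is arbitrary, $h_n$ is consistent.

5. *Smallness in $L^2(\rho)$.* Suppose that $\epsilon(\log n)^{3q}\to0$. Then (S) holds and $\Lambda\le C\sqrt n$. Put $R=AL$ and let $h\in\mathcal N_\delta$. Lemma 1 gives $\|h^{>R}\|_{L^2(\rho)}\le CR^{-c}\sqrt n\to0$.

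On $\Omega_n$, (4), (6), (M) and (T1) give, for all $\mathbf a\in\mathbb R^n$,
$$\Big|\sum_ja_jh^{>R}(x_j)\Big|\le C\delta\Lambda Z^{1/q}|\mathbf a|=C\delta\sqrt n\,|\mathbf a|.$$
Since $h$ vanishes at the data, it follows that $P_n(h^{\le R})^2=P_n(h^{>R})^2\le C\delta^2$.

By (4), (5) and (7), the deterministic class $\{h^{\le R}:\|h\|\le\Lambda\}$ is uniformly bounded by $C\sqrt n\,\epsilon^{1/(2q)}$ and has $\mathfrak R\le C\epsilon^{1/(2q)}$. By (T4), with probability tending to one,
$$\sup_{h\in\mathcal N_\delta}P(h^{\le R})^2\le C\delta^2+C\epsilon^{1/q}\log^3n=C\delta^2+o(1).$$
Therefore $\|h_n-f^*\|_{L^2(\rho)}\to0$ in probability. ∎

## Appendix E. Proof of Theorem 3

1. *Finite differences.* Take $A=A_0$. Lemma 3 with $r=y$ and Lemma 2 give $\mathbb E\|h_n\|\le C\Lambda$.

Fix $a\in(0,1)$. Let $v$ be uniform on the ball of radius $an^{-1/d}$ centred at $0$, independent of everything else. Put
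$$D_vh(x)=\sum_{i=0}^d(-1)^i\binom di\,h(x+iv).$$
The Fourier multiplier of $D_v$ is $(1-e_\xi(v))^d$. Since $c\le\epsilon<d<dq$,
$$\int|1-e_\xi(v)|^{dq}\,d\mu\le C|v|^\epsilon\le Ca^\epsilon Z.$$
Let $\psi=\min(1,|\cdot|)$ and $M\ge1$. Conditionally on $v$, apply (T3) and (5) to the ball $\|h\|\le M\Lambda$. This ball contains $h_n$ with probability at least $1-C/M$. By the symmetry of $h_n$ in the sample,
$$\mathbb E\,\psi(D_vh_n(x_1))\le\mathbb E\,\psi(D_vh_n(x))+CMa^{\epsilon/q}+C/M.\tag{15}$$

2. *Shifted points.* Suppose that $h_n\to g$ in measure. We claim that, for $1\le i\le d$,
$$h_n(x_1+iv)-g(x_1)\to0\qquad\text{and}\qquad h_n(x+iv)-g(x)\to0\tag{16}$$
in probability.

Fix $\delta>0$ and let $E_n=\{|h_n-g|>\delta\}$, so that $\mathbb E\int_{E_n}\rho\to0$. Let $\varphi$ be the density of $iv$, and put $\rho_n=n^{-1}\sum_j\varphi(\cdot-x_j)$. Then $\mathbb E\rho_n=\rho*\varphi\to\rho$ in $L^1$, and
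$$\mathbb E\|\rho_n\|_2^2\le\|\rho\|_2^2+\|\varphi\|_2^2/n\le Ca^{-d}.$$
For $b>0$, symmetry and Cauchy–Schwarz give
$$\mathbb P(x_1+iv\in E_n)=\mathbb E\int_{E_n}\rho_n\le\int_{\{\rho<b\}}\rho*\varphi+\Big(\frac{C}{a^db}\,\mathbb E\int_{E_n}\rho\Big)^{1/2}.$$
Letting $n\to\infty$ and then $b\to0$ shows that this probability tends to $0$. The same argument with $\rho*\varphi$ in place of $\rho_n$ applies to $x+iv$. Finally, $g(x+iv)-g(x)\to0$ in probability, because translation is continuous in $L^1_{\rm loc}$ on $\arctan g$. The same holds with $x_1$ in place of $x$. This proves (16).

3. *Conclusion.* By (16) and $h_n(x_1)=y_1$, we have $D_vh_n(x)\to0$ and $D_vh_n(x_1)\to y_1-g(x_1)$ in probability. Passing to the limit in (15) gives
$$\mathbb E\,\psi(y-g(x))\le CMa^{\epsilon_\infty/q}+C/M,$$
where $C$ does not depend on $a$ or $M$. Let $a\to0$ and then $M\to\infty$. It follows that $y=g(x)$ almost surely. ∎
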